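# How much can centered plug-in estimators of Wasserstein distances be improved?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The centered plug-in estimator of Papp and Sherlock is conservative for the squared 2-Wasserstein distance whenever the optimal transport map is a contraction, but its bias can far exceed the quantity estimated. We determine how much of this bias an estimator with the same guarantee can remove in high dimension $d$. For well-concentrated measures whose total variances differ by a fixed fraction, the answer is none, to first order, unless the sample size is exponential in $d$. For nearby isotropic Gaussians there is an intermediate range of sample sizes, which we locate, where exactly half of the bias can be removed. Consequently, with subexponentially many samples, every such estimator overstates the mixing time of a Gaussian autoregression by an asymptotic factor of at least two.

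*Keywords:* Wasserstein distance, one-sided estimation, lower bounds, overdispersion, Markov chain Monte Carlo

## 1 Introduction

An upper bound on a Wasserstein distance can certify that an approximate posterior is accurate, or that a Markov chain has converged. Papp and Sherlock (2022) obtain such a bound from samples alone. When one measure is overdispersed with respect to the other, their centered estimator $U$ satisfies
$$\mathcal W_2^2\le \mathbb E[U]\le K\,\mathcal W_2 \tag{1}$$
at every sample size $n$ and in every dimension $d$, where $K$ depends only on second moments.

When the distance is small, the two sides of (1) are far apart. We ask whether this gap is a defect of $U$ or the price of its guarantee.

We therefore study $B_n$, the least expectation at a given pair of measures among estimators that are conservative at all overdispersed pairs and obey a mild second-moment bound. We find its leading constant in two settings. For concentrated measures with sufficiently different total variances, $B_n$ is asymptotic to $\mathbb E[U]$. For nearby isotropic Gaussians, $B_n/\mathbb E[U]$ falls from $1$ to exactly $1/2$ as $n$ grows, and stays there until $n$ is exponential in $d$. When the distance is bounded, the fall occurs at $\log n\asymp\sqrt d$.

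Section 2 sets up the problem. Section 3 states and interprets the results, and Section 4 applies them to Bayesian computation. Section 5 discusses their scope. Proofs are in the appendices.

## 2 Conservative estimation of Wasserstein distances

We write $a\simeq b$ for $a/b\to1$ and $a\ll b$ for $a/b\to0$. The letter $C$ denotes universal constants. We let $\gamma_\sigma=\mathcal N_d(0,\sigma^2I_d)$ and $\gamma=\gamma_1$. We assume throughout:

**(A0)** The measures $\mu,\nu$ on $\mathbb R^d$ have densities, and $M=\mathbb E_\mu\|X\|^4+\mathbb E_\nu\|Y\|^4<\infty$.

### 2.1 The centered estimator

Following Papp and Sherlock, we write $\nu\rightsquigarrow\mu$ if $\mu=T_\#\nu$, where $T:\mathbb R^d\to\mathbb R^d$ is 1-Lipschitz and the gradient of a convex function. Their Theorem 1 proves (1) under this condition for
$$U=\mathcal W_2^2(\bar\mu_n,\nu_n)-\mathcal W_2^2(\bar\mu_n,\mu_n),$$
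where $\bar\mu_n,\mu_n,\nu_n$ are independent $n$-point empirical measures of $\mu,\mu,\nu$.

Such maps $T$ are exactly the proximal maps of convex functions (Moreau, 1965). Thus $\nu\rightsquigarrow\mu$ if and only if some coupling $(X,Y)$ of $(\mu,\nu)$ satisfies
$$D:=Y-X\in\partial f(X)\quad\text{almost surely} \tag{2}$$
for a proper lower semicontinuous convex $f$. This coupling is optimal.

Let $r_\mu^2,r_\nu^2$ be the traces of the two covariance matrices, and define
$$\Delta=\Delta(\mu,\nu)=\|\mathbb EX-\mathbb EY\|^2+r_\nu^2-r_\mu^2 .$$
This is $\mathbb E[U]$ at $n=1$. Under (2), expanding the square gives
$$\mathcal W_2^2(\mu,\nu)=\Delta(\mu,\nu)-2A,\qquad A=\tfrac12\,\mathbb E\langle X-X',D-D'\rangle, \tag{3}$$
where primes denote an independent copy. The integrand in $A$ is nonnegative because $\partial f$ is monotone.

### 2.2 Valid estimators

**Definition 1.** A measurable function $\hat U$ of independent samples $X_{1:2n}\sim\mu$ and $Y_{1:2n}\sim\nu$ is *valid* if
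$$\mathbb E[\hat U]\ge\mathcal W_2^2(\mu,\nu)\quad\text{and}\quad\mathbb E[\hat U^2]\le100M\qquad\text{whenever }\nu\rightsquigarrow\mu.$$
We let $B_n=B_n(\mu,\nu)$ be the infimum of $\mathbb E_{\mu,\nu}[\hat U]$ over valid estimators.

Bounding each transport cost by that of the identity matching gives $\mathbb E[U^2]\le24M$. So $U$ is valid, and $\mathcal W_2^2\le B_n\le\mathbb E[U]$. The infimum includes estimators designed for the particular pair $(\mu,\nu)$, with no limit on computation.

## 3 Optimality of the centered estimator

### 3.1 Analysis for concentrated measures

Our first result requires only concentration of measure.

**(A1)** For some $\kappa>0$, every Lipschitz $F$ satisfies $\mathbb E_\nu\exp(F-\mathbb E_\nu F)\le\exp(\kappa\|F\|_{\rm Lip}^2/2)$.

This follows from a log-Sobolev inequality. In particular, it holds if $\nu$ is $\kappa^{-1}$-strongly log-concave.

**Theorem 1.** *Let $\nu\rightsquigarrow\mu$ satisfy (A1), and put $\ell=\log(1+n+M/\kappa^2)$. For all $n$ and $d$,*
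$$\Delta-Cr_\nu\sqrt{\kappa\ell}\;\le\;B_n\;\le\;\mathbb E[U]\;\le\;\Delta+Cr_\nu\sqrt{\kappa\ell}.$$

In a well-conditioned problem, $\kappa\asymp1$, $r_\nu^2\asymp d$ and $M\asymp d^2$. Then $U$ is optimal to first order at every pair with $\Delta\gg\sqrt{d\log(nd)}$. If $\Delta\asymp d$, this covers all subexponential sample sizes. In the same range, the moment bound $\Delta$ is as good as $U$.

### 3.2 Analysis for nearby Gaussians

Diagnostics matter most when the measures are close, so we next consider:

**(A2)** As $d\to\infty$, $\mu=\gamma$ and $\nu=\gamma_\sigma$, where $\Delta=d(\sigma^2-1)$ satisfies $e^{-o(\sqrt d)}\le\Delta\ll d$.

Here $\mathcal W_2^2\simeq\Delta^2/(4d)\ll\Delta$, so an expectation of order $\Delta$ is almost entirely bias.

**Theorem 2.** *Assume (A2).*

1. *If $\log n\ll\sqrt d+\Delta$, then $B_n\simeq\Delta$.*
2. *If $\sqrt d+\Delta\ll\log n\ll d$, then $B_n\simeq\Delta/2$.*
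3. *If $\log n\gg d$, then $B_n\le\mathbb E[U]\ll\Delta$.*

*Moreover, whenever $\log n\ll d$, we have $\mathbb E[U]\simeq\Delta$ and $B_n\ge(1/2-o(1))\Delta$.*

*Remark 1.* Replacing $100$ by a larger $\Lambda$ in Definition 1 only multiplies the auxiliary sample size $N$ in the proofs by $\Lambda$. Theorem 2 is therefore unchanged if $\Lambda$ grows polynomially in $n$ and $d$.

#### 3.2.1 Interpreting the constants

The lower bounds come from expensive couplings whose samples are nevertheless consistent with (2). Informally, split $X=(u,v)$ with $u\in\mathbb R^m$ and take $Y=\sigma(-u,v)$. This coupling costs about $4m$, and two draws satisfy
$$\langle X-X',D-D'\rangle\approx\Delta-2\|u-u'\|^2.$$
Consistency with (2) requires this to be nonnegative.

Among $e^{o(m)}$ draws, every pair has $\|u-u'\|^2\approx2m$, which permits a cost of $\Delta$. Among many more draws, some pairs are nearly antipodal, so $\|u-u'\|^2\approx4m$ and the permitted cost halves.

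When $\Delta\ll\sqrt d$, we can take $m$ almost as large as $\sqrt d$ and reflect only a small fraction of the points. The outward push that these points need is hidden by the fluctuations of $\|X\|^2$. This explains the threshold $\sqrt d+\Delta$.

### 3.3 How can $U$ be improved?

The converse says that every contractive pair resembling $(\gamma,\gamma_\sigma)$ pays what the reflection pays. Let $\|\mu-\mu'\|_k$ be the supremum of $|\mu(E)-\mu'(E)|$ over closed balls and over intersections of at most $e^{2k}$ closed half-spaces. Write $\Delta_\sigma=d(\sigma^2-1)$.

**Proposition 1.** *For each $\eta>0$ there is $c_\eta>0$ with the following property. Suppose that*
$$k\le d,\qquad \Delta_\sigma\ge e^{-k/2},\qquad\sqrt d+\Delta_\sigma\le c_\eta k. \tag{4}$$
*If $\nu\rightsquigarrow\mu$ and $\|\mu-\gamma\|_k,\|\nu-\gamma_\sigma\|_k\le2e^{-k}$, then*
$$\mathcal W_2^2(\mu,\nu)\le\Delta(\mu,\nu)-(\tfrac12-\eta)\Delta_\sigma.$$

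We turn this into an estimator. Take $k=\frac15\log n$, and form $\mu_n,\nu_n$ from $X_{n+1:2n},Y_{n+1:2n}$. Set $\phi=1$ if $\|\mu_n-\gamma\|_k,\|\nu_n-\gamma_\sigma\|_k\le e^{-k}$ for some $\sigma$ satisfying (4), and $\phi=0$ otherwise. Define
$$\begin{aligned}
\hat\Delta&=\|X_1-Y_1\|^2-\|X_1-X_2\|^2,\\
\hat\Gamma&=\tfrac12\min(\|Y_1-Y_2\|^2,8d)-\tfrac12\min(\|X_1-X_2\|^2,8d),\\
U^\star&=\hat\Delta+(\tfrac12+2\eta-\phi)\,\hat\Gamma .
\end{aligned}$$

**Theorem 3.** *Fix $\eta\in(0,1/4)$ and let $\sqrt d\ll\log n\ll d$. For large $d$, $U^\star$ is valid, and $\mathbb E[U^\star]\le2\Delta(\mu,\nu)$ whenever $\nu\rightsquigarrow\mu$. Under (A2) with $\Delta\ll\log n$,*
$$\mathbb E[U^\star]\simeq(\tfrac12+2\eta)\Delta.$$

Thus $U^\star$ satisfies both sides of (1), with $2K$ in place of $K$, and does not require knowledge of $\sigma$. Averaging $\hat\Delta$ and $\hat\Gamma$ over the first $n$ samples reduces its variance without changing its mean.

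### 3.4 Related results

For fixed $d\ge5$, the minimax rates for $\mathcal W_2$ and $\mathcal W_2^2$ are $n^{-1/d}$ and $n^{-2/d}$, up to logarithms (Niles-Weed and Rigollet, 2022; Manole and Niles-Weed, 2024). Kato and Wang (2026) obtain the dependence on a vanishing separation between the measures. These results concern worst-case two-sided error without the constraint $\nu\rightsquigarrow\mu$, and their constants depend on $d$. Our bounds hold at individual pairs, use only alternatives that obey the constraint, and have sharp leading constants. The study of the best one-sided statement about a functional goes back at least to Donoho (1988).

Several ingredients are borrowed. Replacing a measure by a large sample from itself is the birthday argument of distribution testing (e.g. Batu et al., 2013). Chen et al. (2017) use the convex position of Gaussian samples in convexity testing, where the scale $e^{\sqrt d}$ also arises. Paty et al. (2020) apply convex interpolation to Brenier potentials. The flow in Appendix A.3.3 is a variant of the Nosé–Hoover thermostat (Hoover, 1985). Controlling a set of gradients by its Gaussian width, as in Appendix A.4, is in the spirit of Eldan (2018).

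## 4 Consequences for Bayesian computation

### 4.1 Bias of approximate inference

Papp and Sherlock study the unadjusted Langevin algorithm with step size $h=d^{-1/6}$ and target $\mu=\mathcal N_d(0,\Sigma)$, where $\Sigma_{ij}=0.5^{|i-j|}$. Its stationary law is
$$\nu=\mathcal N_d\big(0,(I_d-\tfrac{h^2}4\Sigma^{-1})^{-1}\Sigma\big)\rightsquigarrow\mu.$$
The eigenvalues of $\Sigma$ lie in $[1/3,3]$, so $\mathcal W_2^2\asymp h^4d=d^{1/3}$ and $\Delta\simeq h^2d/4$. Theorem 1 gives
$$B_n\simeq\mathbb E[U]\simeq d^{2/3}/4\qquad\text{whenever }\log n\ll d^{1/3}.$$
So $U$ is too large by a factor of order $d^{1/3}$, yet no valid estimator improves even its leading constant.

### 4.2 Convergence of MCMC algorithms

Papp and Sherlock deduce from (1) that $U$ loses at most a factor of two in the convergence rate. This loss is unavoidable.

Fix $\rho\in(0,1)$, $\sigma_0>1$ and $\varepsilon>0$. Let $\pi^{(t)}$ be the marginals of the chain $X^{(t+1)}=\rho X^{(t)}+\sqrt{1-\rho^2}\,Z^{(t)}$, with independent $Z^{(t)}\sim\gamma$ and $X^{(0)}\sim\gamma_{\sigma_0}$.

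**Corollary 1.** *If $d\to\infty$ and $\log n\ll d$, then*
$$\min\{t:B_n(\gamma,\pi^{(t)})\le\varepsilon\}\;\simeq\;2\min\{t:\mathcal W_2^2(\gamma,\pi^{(t)})\le\varepsilon\}.$$

## 5 Discussion

In the settings studied here, at least half of the bias of $U$ is forced by its guarantee at every subexponential sample size. The estimator $U^\star$ shows that this fraction is sharp, but it is not a practical proposal.

**Additional information.** Our lower bounds use rough densities and estimators that see only independent samples. They do not restrict methods that assume smoothness, evaluate the target density, or couple the sampling mechanisms.

**Transition windows.** We have not determined the limit of $B_n/\Delta$ when $\log n\asymp\sqrt d+\Delta$ or $\log n\asymp d$. The proof of Proposition 1 also uses the symmetry of $\gamma$, so the intermediate constant could differ for skewed targets.

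## A Analysis for Section 3

### A.1 Reduction to couplings

Call pairs $(X_i,Y_i)_{i\le N}$, with $D_i=Y_i-X_i$, *expanding* if there are real numbers $f_1,\dots,f_N$ such that
$$\langle D_i,X_i-X_j\rangle>f_i-f_j\qquad\text{for all }i\ne j. \tag{5}$$

**Lemma 1.** *Let $\nu\rightsquigarrow\mu$, and let $(X,Y)$ be any coupling of $(\mu,\nu)$. If $N$ independent copies are expanding with probability at least $1-1/N$, then*
$$B_n\ge\mathbb E\|Y-X\|^2-69\,n\sqrt{M/N}.$$

*Proof.* Let $G_\tau$ be the event that (5) can be satisfied with margin $\tau\|D_i-D_j\|$. As $\tau\downarrow0$, it increases to the event that the copies are expanding. Let $\mu',\nu'$ be the empirical measures of $X_{1:N},Y_{1:N}$, each convolved with the uniform law on the centered ball of radius $\tau$.

On $G_\tau$, the convex function $f(x)=\max_i\{f_i+\langle D_i,x-X_i\rangle\}$ has gradient $D_j$ on the $\tau$-ball around $X_j$. By (2), on this event,
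$$\nu'\rightsquigarrow\mu'\quad\text{and}\quad\mathcal W_2^2(\mu',\nu')=\frac1N\sum_i\|D_i\|^2.$$

Let $Z$ and $Z'$ be the data sets of Definition 1 under $(\mu,\nu)$ and $(\mu',\nu')$. Drawing $Z'$ involves $4n$ uniform indices, which are distinct with probability at least $1-8n^2/N$. Given distinct indices, and averaging over the copies, $Z'$ has the law of $Z$ plus independent noise of size at most $\tau$ per point. Since $Z$ has a density, this law tends to that of $Z$ in total variation as $\tau\downarrow0$.

We can therefore couple the data sets so that $F=G_\tau^c\cup\{Z\ne Z'\}$ has probability at most $9n^2/N+o(1)$. For a valid $\hat U$,
$$\hat U(Z)\ge\hat U(Z')1_{G_\tau}-\big(|\hat U(Z)|+|\hat U(Z')|1_{G_\tau}\big)1_F .$$
Apply Definition 1 at $(\mu,\nu)$, and conditionally at $(\mu',\nu')$. Since $\mathbb E\|D\|^4\le8M$, Cauchy–Schwarz shows that the first term on the right has mean at least $\mathbb E\|D\|^2-\sqrt{8M\mathbb P(F)}$. The subtracted term has mean at most $(20+o(1))\sqrt{M\mathbb P(F)}$. Let $\tau\downarrow0$. ∎

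### A.2 Proof of Theorem 1

Translations preserve the expanding property. They change $\Delta$, $\mathcal W_2^2$, $\mathbb E[U]$ and the cost of every coupling by the same amount. We therefore compute with centered measures, keep the original value of $M$, and translate back before applying Lemma 1. Note that $\mu=T_\#\nu$ inherits (A1), and $r_\mu\le r_\nu$.

**Upper bound.** Let $c_n(\nu)=\mathbb E\max_\pi\frac1n\sum_i\langle\bar X_i,Y_{\pi(i)}\rangle\ge0$, with the maximum over permutations, and define $c_n(\mu)$ likewise. Then
$$\mathbb E[U]=\Delta-2c_n(\nu)+2c_n(\mu),\qquad c_n(\mu)\le\mathbb E\max_{j\le n}\langle\bar X_1,X_j\rangle\le r_\mu\sqrt{2\kappa\log n}. \tag{6}$$

**Lower bound.** Set
$$N=\lceil n^2(1+M/\kappa^2)\rceil,\qquad\epsilon=N^{-3}/10,\qquad h^2=2\kappa\log(3/\epsilon),$$
so that $\kappa\le h^2\le C\kappa\ell$. Under either measure, a 1-Lipschitz function has variance at most $\kappa$, and lies within $h$ of its mean with probability greater than $1-\epsilon$. Hence each of the following has probability greater than $1-\epsilon$:

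- a draw lies within $2h$ of a given set of measure at least $\epsilon$;
- $\|Y-x\|\ge r_\nu-2h$, for a given point $x$.

If $\Delta-50hr_\nu<\mathcal W_2^2$, the claim follows from $B_n\ge\mathcal W_2^2$. Otherwise let $t=(\Delta-50hr_\nu)^{1/2}$. Then $\mathcal W_2\le t\le r_\nu$ and $h\le r_\nu/50$. We claim that some coupling satisfies
$$\mathbb P\big(\,\big|\|Y-X\|-t\big|\le6h\big)\ge1-\epsilon. \tag{7}$$

By Strassen's theorem (1965; Villani, 2003, Theorem 1.27), the least mass that a coupling can place outside a closed set $F$ is the supremum of $(\mu(P)+\nu(Q)-1)_+$ over compact rectangles $P\times Q$ disjoint from $F$. So it suffices to take compact $P,Q$ with $\mu(P),\nu(Q)\ge\epsilon$ and find points in them whose distance is within $6h$ of $t$.

The map $y\mapsto\|y-Ty\|$ is 2-Lipschitz with mean at most $t$. Hence
$$E=\{y:\operatorname{dist}(y,Q)\le2h,\ \operatorname{dist}(Ty,P)\le2h,\ \|y-Ty\|\le t+2h\}$$
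has $\nu(E)>1-3\epsilon$. Partition $E$ into classes connected by chains with steps of length at most $3h$. The classes are closed and countable in number.

Some class $E_0$ has measure at least $\epsilon$. Otherwise a union of classes would have measure in $[\epsilon,2\epsilon)$. That union and the rest of $E$ would be two sets of measure at least $\epsilon$ at distance at least $3h$, contradicting concentration.

Fix $y_0\in E_0$ and $x_0=Ty_0$, so that $\|y_0-x_0\|\le t+2h$. Some $y_1\in E_0$ has $\|y_1-x_0\|\ge r_\nu-2h\ge t-2h$. Along a chain from $y_0$ to $y_1$, the first point $y$ with $\|y-x_0\|\ge t-2h$ also has $\|y-x_0\|\le t+2h$. Moving $x_0$ into $P$ and $y$ into $Q$ changes their distance by at most $4h$. This proves (7).

Take $N$ copies of this coupling. With probability at least $1-3N^2\epsilon\ge1-1/N$, for all $i\ne j$,
$$\|D_i\|\le t+6h,\quad\|Y_i\|\ge r_\nu-2h,\quad\|X_i\|\le r_\mu+h,\quad\langle D_i,X_j\rangle\le h\|D_i\|.$$
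On this event,
$$2\langle D_i,X_i-X_j\rangle=\|Y_i\|^2-\|X_i\|^2-\|D_i\|^2-2\langle D_i,X_j\rangle\ge\Delta-t^2-20hr_\nu-49h^2>0,$$
so (5) holds with all $f_i=0$. By (7), $\mathbb E\|D\|^2\ge t^2-12hr_\nu-\epsilon r_\nu^2$. Also $\epsilon r_\nu^2\le\kappa$, because $M\ge r_\nu^4$ and $\kappa\le r_\nu^2$. Lemma 1 gives
$$B_n\ge\Delta-62hr_\nu-70\kappa\ge\Delta-Chr_\nu.\qquad∎$$

### A.3 Proof of Theorem 2

#### A.3.1 Upper bounds

Since $c_n(\gamma_\sigma)=\sigma c_n(\gamma)$, equation (6) gives
$$\frac{\mathbb E[U]}\Delta=1-\frac{2c_n(\gamma)}{(1+\sigma)d},\qquad0\le c_n(\gamma)\le\sqrt{2d\log n}. \tag{8}$$
So $\mathbb E[U]\simeq\Delta$ when $\log n\ll d$.

Suppose that $\log n\gg d$, and fix $\eta>0$. Partition the ball of radius $2\sqrt d$ into $q\le(C/\eta)^d\ll n$ cells of diameter at most $\eta\sqrt d$. Match $\bar\mu_n$ to $\mu_n$ within cells as far as possible. The expected unmatched fraction is at most $\sqrt{2q/n}+o(1)$, so by Cauchy–Schwarz the remaining points have expected cost $o(d)$. As $\eta$ is arbitrary, $c_n(\gamma)=d-\frac12\mathbb E\mathcal W_2^2(\bar\mu_n,\mu_n)\simeq d$. This proves claim 3.

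The upper bound in claim 2 follows from Theorem 3 by letting $\eta\downarrow0$.

#### A.3.2 Lower bound in claim 1

Fix $\eta\in(0,1/4)$, and put $s=\sigma^2-1$ and $N=\lceil n^2d^3(1+\Delta^{-2})\rceil$. The error in Lemma 1 is then $o(\Delta)$, and $\log N=2\log n+o(\sqrt d)$. We may pass to subsequences, and all statements below are for large $d$.

We first concentrate the radial expansion into jumps of a prescribed size.

**Lemma 2.** *Let $m\to\infty$ be integers, $m'=d-m$, and $J=cm$ for a fixed $c>0$. Suppose that either (a) $J\simeq(1-2\eta)\Delta$, or (b) $\Delta\le J\ll\sqrt d$. Then there are $S\sim\chi^2_{m'}$, $S'\sim\sigma^2\chi^2_{m'}$ and $\xi\in\{0,1\}$ with*
$$S'\ge(1+\eta s)S+J\xi,\qquad J\,\mathbb E\xi\simeq(1-2\eta)\Delta.$$

*Proof.* In case (a), take $S'=\sigma^2S$ and $\xi=1\{(1-\eta)sS\ge J\}$. Then $\mathbb E\xi\to1$.

In case (b), choose $w$ with $\sqrt d\ll w\ll d/J$. Let $p$ be the density of $S_1=(1+\eta s)S$. On $|r-d|\le2w$,
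$$(\log p)'(r)=\frac{m'-2}{2r}-\frac1{2(1+\eta s)}=O(w/d)=o(1/J).$$
Given $S_1$, let $\xi=1$ with probability $(1-2\eta)(\Delta/J)1\{|S_1-d|\le w\}$. This has the required mean. Uniformly for $r\in[d-w,d+w+J]$,
$$\begin{aligned}\mathbb P(S_1\le r<S_1+J\xi)&\le(1-2\eta+o(1))\Delta\,p(r),\\ \mathbb P(S_1\le r<\sigma^2S)&=(1-\eta+o(1))\Delta\,p(r).\end{aligned}$$
For other $r$, the first probability vanishes. Thus $\sigma^2S$ stochastically dominates $S_1+J\xi$, and the quantile coupling supplies $S'$. ∎

For $(u,v)\in\mathbb R^m\times\mathbb R^{m'}$, draw $(S',\xi)$ from its conditional law given $S=\|v\|^2$, and set
$$\Phi(u,v)=\big(\sigma(-1)^\xi u,\ \sqrt{S'/S}\,v\big).$$
Under $\gamma$, the variables $u$, $v/\|v\|$ and $(S,S',\xi)$ are independent. So the random map $\Phi$ sends $\gamma$ to $\gamma_\sigma$. Whenever $S\simeq d$,
$$\sqrt{S'/S}-1\ge\tfrac12\log(S'/S)\ge(1-o(1))\frac{\eta\Delta+J\xi}{2d}. \tag{9}$$

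Now assume that $\log n\ll\sqrt d+\Delta$, and take $J=4(1+\eta)m$. If $\Delta\ll\sqrt d$, choose $\Delta+\log N\ll m\ll\sqrt d$, which is case (b). If $\Delta/\sqrt d$ is bounded below, choose $m$ as in case (a). Either way, $\log N\ll m\ll d$.

Let $Y=\Phi(X)$. By Bernstein's inequality, with probability at least $1-1/N$, uniformly over $i\ne j$ among $N$ copies,
$$\langle u_i,u_i-u_j\rangle\simeq m,\qquad\|v_i\|^2\simeq\langle v_i,v_i-v_j\rangle\simeq d.$$
By (9),
$$\langle D_i,X_i-X_j\rangle\ge-(2+o(1))m\xi_i+(1-o(1))\frac{\eta\Delta+J\xi_i}2>0.$$
So the copies are expanding, and
$$\mathbb E\|D\|^2\ge4m\,\mathbb E\xi\simeq\frac{1-2\eta}{1+\eta}\Delta.$$
Apply Lemma 1 and let $\eta\downarrow0$. ∎

#### A.3.3 Lower bound for all subexponential sample sizes

Assume only that $\log n\ll d$. Some of the $N$ copies may now have $\|u\|^2\gg m$, and these need an extra outward push. We supply it by a flow that preserves $\gamma$ exactly.

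Take $J=8(1+4\eta)m$ and $\beta=\eta/6$. If $\Delta\to\infty$, choose $m$ as in case (a) of Lemma 2. If $\Delta$ is bounded, choose $1+|\log\Delta|\ll m\ll\sqrt d$, which is case (b). Either way, $m\ll d$ and $\delta:=me^{-\beta\eta m}\ll\Delta$.

**The flow.** Define
$$\omega(a)=\frac1{1+e^{-\beta(a-(1+2\eta)m)}},\qquad w(a)=(a-m)\omega(a)-2a\omega'(a).$$
For all $a>0$,
$$w(a)\ge\beta a\omega(a)-\delta,\qquad m\omega(a)\le a\omega(a)+\delta,\qquad|w(a)|\le2a+m. \tag{10}$$
Indeed, $0\le\omega'\le\beta\omega$ gives the last bound, and also $w-\beta a\omega\ge((1-3\beta)a-m)\omega$. This is nonnegative for $a\ge(1+\eta)m$, while $m\omega\le\delta$ for smaller $a$.

With $a=\|u\|^2$ and $b=\|v\|^2$, consider the vector field $V$ given by
$$\dot u=-\frac{(b-m')\omega(a)}d\,u,\qquad\dot v=\frac{w(a)}d\,v .$$
It conserves $\omega(a)a^{m/2}b^{m'/2}e^{-(a+b)/2}$, whose positive level sets are compact in $(0,\infty)^2$. So the flow exists for all time on $\{u\ne0,v\ne0\}$. It preserves $\gamma$ because
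$$d\,\{\operatorname{div}V(x)-\langle x,V(x)\rangle\}=(b-m')\{(a-m)\omega-2a\omega'-w\}=0.$$
Run the flow from $X=(u,v)\sim\gamma$ for time $\theta=36/\beta$. It reaches $(pu,qv)$ for scalars $p,q>0$. Then $Y=\Phi(pu,qv)$ has law $\gamma_\sigma$.

**Estimates along the flow.** Since $m+\log N\ll d$, with probability at least $1-1/N$ the $N$ starting points satisfy
$$a_i=o(d),\qquad b_i\simeq\langle v_i,v_i-v_j\rangle\simeq d$$
uniformly over $i\ne j$. We work on this event, and all $o(\cdot)$ terms below are uniform.

While $a(t)\le2a(0)$, the last bound in (10) gives $(\log b)'=o(1)$. Then $b(t)\simeq d$, and hence $(\log a)'=o(1)$. By continuity, $a(t)\simeq a(0)$ and $b(t)\simeq d$ throughout $[0,\theta]$. Put
$$I=\int_0^\theta a(t)\omega(a(t))\,dt,\qquad e=\big(a(0)-(1+3\eta)m\big)_+.$$
Integrating the equations of motion and using (10),
$$p\simeq1,\qquad m|p-1|=o(I+\Delta),\qquad d\log q\ge\beta I-\theta\delta.$$
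If $e>0$, then $\omega(a(t))\ge1/2$ throughout, so $I\ge\theta a(0)/3$. Thus $\beta I\ge12e$ in all cases.

**The expanding property.** We have $D=(\alpha u,\lambda v)$, where $\alpha=\sigma p(-1)^\xi-1$ and $\lambda=q\sqrt{S'/S}-1$. The preceding estimates, (9), and $m(\sigma-1)\ll\Delta$ give
$$|\alpha|\le3,\qquad m|\alpha|\le2m\xi+o(I+\Delta),\qquad d\lambda\ge\beta I+(1-o(1))\frac{\eta\Delta+J\xi}2 .$$
Moreover,
$$|\langle u_i,u_i-u_j\rangle|\le\tfrac32a_i+\tfrac12a_j\le2(1+3\eta)m+\tfrac32e_i+\tfrac12e_j.$$
Therefore
$$\begin{aligned}
\langle D_i,X_i-X_j\rangle&\ge(1-o(1))\Big\{\beta I_i+\frac{\eta\Delta}2+4(1+4\eta)m\xi_i\Big\}-4(1+3\eta)m\xi_i-\tfrac92e_i-\tfrac32e_j\\
&>\tfrac12\beta I_i-\tfrac92e_i-\tfrac32e_j\;\ge\;\tfrac32(e_i-e_j).
\end{aligned}$$
This is (5) with $f_i=\frac32e_i$.

**The cost.** On the same event, $\|D\|^2\ge(4-o(1))\xi\|pu\|^2$. Unconditionally, $\|pu\|^2\sim\chi_m^2$ is independent of $\xi$. Its integral over the complementary event is $O(m/\sqrt N)=o(\Delta)$. Hence
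$$\mathbb E\|D\|^2\ge(4-o(1))m\,\mathbb E\xi-o(\Delta)\simeq\frac{1-2\eta}{2(1+4\eta)}\Delta.$$
Apply Lemma 1 and let $\eta\downarrow0$. ∎

### A.4 Proof of Proposition 1

Write $\Delta=\Delta_\sigma$ and $\epsilon=e^{-k}$. By (3), it suffices to prove $A\ge(1/4-o(1))\Delta$ along any sequence of instances with $\sqrt d+\Delta\ll k\le d$ and $\Delta\ge e^{-k/2}$. Along such a sequence, $d\to\infty$, $\sigma\to1$ and $d\epsilon\ll\Delta/d$.

**Truncation.** Let $R=4\sqrt d$, and condition the coupling (2) on $\|X\|,\|Y\|\le R$. This event has probability at least $1-6\epsilon$. Since the integrand in (3) is nonnegative, conditioning increases $A$ by a factor of at most $(1-6\epsilon)^{-2}$. We may therefore work with the conditioned coupling. It satisfies (2), and its marginals are within $8\epsilon$ of $\gamma,\gamma_\sigma$ in $\|\cdot\|_k$.

Let $g$ be either a nondecreasing 1-Lipschitz function of $\|x\|^2$, or a maximum of at most $e^{2k}$ affine functions with slopes of norm at most $2R$. Then
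$$\mathbb Eg(X)=\int g\,d\gamma+O(d\epsilon),\qquad\mathbb Eg(Y)=\int g\,d\gamma_\sigma+O(d\epsilon). \tag{11}$$
To see this, clip $g-g(0)$ at $\pm2R^2$ and integrate over sublevel sets. Clipping changes nothing on the ball of radius $R$, and changes the Gaussian integrals by $O(de^{-d})$.

In particular, $\|\mathbb EX\|,\|\mathbb EY\|=O(\sqrt d\,\epsilon)$, and
$$\mathbb E\langle X,D\rangle=A+o(\Delta),\qquad\mathbb E\|D\|^2+2A=\Delta+o(\Delta). \tag{12}$$
It remains to show that $\mathbb E\|D\|^2\le2A+o(\Delta)$.

**Long displacements are negligible.** Choose $L$ with $\sqrt d+\Delta\ll L\ll k$. Averaging $\langle X-X',D-D'\rangle\ge0$ over the primed variables and using (12) gives $\langle X,D\rangle\ge-\Delta$. Hence
$$\|Y\|^2+2\Delta-\|X\|^2\ge\|D\|^2.$$
Let $\psi$ be continuous, constant on $[d-L,d+L]$, and of slope 1 elsewhere. With $S\sim\chi^2_d$, equation (11) gives
$$\begin{aligned}
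\mathbb E(\|D\|^2-2L)_+&\le\mathbb E\big[\psi(\|Y\|^2+2\Delta)-\psi(\|X\|^2)\big]\\
&=\mathbb E\big[\psi(\sigma^2S+2\Delta)-\psi(S)\big]+o(\Delta)\\
&\le\Delta\,\mathbb E\big[(S/d+2)1\{|S-d|>L/2\}\big]+o(\Delta)=o(\Delta).
\end{aligned}$$
So the event $G=\{\|D\|^2\le4L\}$ satisfies
$$\mathbb E[\|D\|^21_{G^c}]=o(\Delta),\qquad\mathbb P(G^c)=o(1). \tag{13}$$

**Covering the displacements.** By (2), $|f(X)-f(X')|\le4R^2$. Normalize $f$ so that $\mathbb Ef(X)=0$, and put $\zeta=\Delta/d$. The Legendre transform satisfies $f^*(D)=\langle X,D\rangle-f(X)$ and $f^*(z)\ge\langle\mathbb EX,z\rangle$. Thus
$$-\zeta\le f^*(D)\le96d,\qquad\mathbb Ef^*(D)=A+o(\Delta).$$
Let $t(D)$ be the least positive multiple of $\zeta$ that is at least $f^*(D)$. Then $t(D)\le97d$ and $\mathbb Et(D)\le A+o(\Delta)$.

For each positive multiple $t\le97d$ of $\zeta$, define
$$Z_t=\{z:\|z\|\le2R,\ f^*(z)\le t\}.$$
Any $q=\lceil e^k\rceil$ points $z_j\in Z_t$ satisfy $\max_j\langle z_j,x\rangle\le f(x)+t$. By (11),
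$$\int\max_j\langle z_j,x\rangle\,d\gamma(x)\le t+O(d\epsilon)\le2t.$$
Sudakov's inequality (Vershynin, 2018, Theorem 7.4.1) bounds this integral below by $C^{-1}\sqrt{\log q}\,\min_{i\ne j}\|z_i-z_j\|$. Taking a maximal separated subset, we obtain a $Ct/\sqrt k$-net of $Z_t$, contained in $Z_t$, with at most $e^k$ points.

Let $\mathcal Z$ consist of all these nets and the point $\mathbb ED$. There are $O(d^2/\Delta)\ll e^k$ values of $t$, so $|\mathcal Z|\le e^{2k}$.

**Reflection.** Define
$$g(x)=\max_{z\in\mathcal Z}\{\langle z,x\rangle-f^*(z)\}\le f(x),\qquad H=\sigma g(Y/\sigma)+g(-X).$$
By (11) and the symmetry of $\gamma$, both $\mathbb Eg(Y/\sigma)$ and $\mathbb Eg(-X)$ are within $o(\Delta)$ of $\mathbb Eg(X)\le0$. So $\mathbb EH\le o(\Delta)$. On the other hand,
$$H\ge\langle z,D\rangle-(1+\sigma)f^*(z)\qquad\text{for every }z\in\mathcal Z.$$
On $G$, take the net point of $Z_{t(D)}$ nearest to $D$. This gives
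$$H\ge\|D\|^2-\big(1+\sigma+C\sqrt{L/k}\big)\,t(D).$$
On $G^c$, take $z=\mathbb ED$. Jensen's inequality gives $f^*(z)\le\Delta$, so $H\ge-3\Delta$. Taking expectations and using (13),
$$o(\Delta)\ge\mathbb E\|D\|^2-(2+o(1))A-o(\Delta).$$
Together with (12), this yields $4A\ge\Delta-o(\Delta)$. ∎

### A.5 Proof of Theorem 3

We have $\mathbb E\hat\Delta^2\le24M$ and $\mathbb E\hat\Gamma^2\le4M$, so $\mathbb E[(U^\star)^2]\le100M$. Write $\Gamma=\mathbb E\hat\Gamma$. By independence,
$$\mathbb E[U^\star]=\Delta(\mu,\nu)+(\tfrac12+2\eta-\mathbb E\phi)\,\Gamma .$$
If $\nu\rightsquigarrow\mu$, evaluating $\Gamma$ under the contractive coupling shows that $0\le\Gamma\le\Delta(\mu,\nu)$. Hence $\mathbb E[U^\star]\le2\Delta(\mu,\nu)$. At the Gaussian pair, with $S\sim\chi_d^2$,
$$\Gamma=\mathbb E[\min(\sigma^2S,4d)-\min(S,4d)]\le\Delta_\sigma,$$
with asymptotic equality under (A2).

The sets defining $\|\cdot\|_k$ have VC dimension $O(dke^{2k})$ (Blumer et al., 1989). The expected empirical discrepancy over a class of VC dimension $v$ is at most $C\sqrt{v/n}$ (Vershynin, 2018, Theorem 8.3.23). Since $n=e^{5k}$ and $k\gg\sqrt d$,
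$$\mathbb P\big(\|\mu_n-\mu\|_k\le e^{-k},\ \|\nu_n-\nu\|_k\le e^{-k}\big)\to1 \tag{14}$$
uniformly in $(\mu,\nu)$.

**Conservativeness.** Let $\nu\rightsquigarrow\mu$. If $\mathbb E\phi\le1/2$, then $\mathbb E[U^\star]\ge\Delta(\mu,\nu)\ge\mathcal W_2^2(\mu,\nu)$.

Otherwise $\{\phi=1\}$ meets the event in (14), so the hypotheses of Proposition 1 hold for some $\sigma$. The function $\min(\|x-x'\|^2,8d)$ takes values in $[0,8d]$, and its proper sublevel sets in either argument are balls. Replacing one marginal at a time by its Gaussian counterpart therefore gives
$$\Gamma\le\Delta_\sigma+32de^{-k}=(1+o(1))\Delta_\sigma.$$
For large $d$, Proposition 1 now yields
$$\mathbb E[U^\star]\ge\Delta(\mu,\nu)-(\tfrac12-2\eta)\Gamma\ge\Delta(\mu,\nu)-(\tfrac12-\eta)\Delta_\sigma\ge\mathcal W_2^2(\mu,\nu).$$

**Value at the Gaussian pair.** Under (A2) with $\Delta\ll\log n$, condition (4) eventually holds. By (14), $\mathbb E\phi\to1$, and so $\mathbb E[U^\star]\simeq(\frac12+2\eta)\Delta$. ∎

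## B Analysis for Section 4

### B.1 Proof of Corollary 1

We have $\pi^{(t)}=\gamma_{\sigma_t}$, where $\Delta_t:=d(\sigma_t^2-1)=d(\sigma_0^2-1)\rho^{2t}$. Since $\mathcal W_2^2(\gamma,\pi^{(t)})\asymp d\rho^{4t}$, the true mixing time is
$$\tau\simeq\frac{\log d}{4\log(1/\rho)}.$$
By (8), $B_n\le\mathbb E[U]\le\Delta_t$, and $\Delta_t$ falls below $\varepsilon$ at time $(2+o(1))\tau$.

Conversely, fix $\eta>0$ and any sequence of times $t\le(2-\eta)\tau$. Then $\Delta_t\to\infty$. Every subsequence has a further subsequence on which either $\Delta_t\ll d$ or $\Delta_t\asymp d$. Theorem 2 in the first case, and Theorem 1 with $\kappa=\sigma_0^2$ in the second, give $B_n\to\infty$. So for large $d$, $B_n>\varepsilon$ at all times $t\le(2-\eta)\tau$. ∎
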